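# A Short Proof of Monotone Convergence for Damped Interference Pricing with Smooth Non-Separable Utilities

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of a theorem of Shi, Berry and Honig: with small enough fixed step sizes, their interference pricing algorithm for OFDM networks makes the total utility converge monotonically. The assumptions are those used in the original proof, namely positive noise, direct gains and marginal utilities, and a Lipschitz gradient for the total utility. One chain of inequalities shows that a user who moves a small fraction $\alpha$ of the way to any feasible allocation changes the total utility by at least $\alpha$ times the payoff gain of the full move. The proof needs no optimality conditions, no ascent-direction estimate and no descent lemma. An example shows that without the Lipschitz assumption there may be no step size that works for all initial allocations.**

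## I. Introduction

Transmitters that share an OFDM band interfere with each other, so a power allocation that helps one user can hurt the network. Interference pricing [2] addresses this without a central controller. Receivers announce how much utility they lose per unit of added interference, and each transmitter maximizes a payoff that charges it for these losses.

Here we consider utilities that depend on a user's total rate, and so need not separate across sub-channels. For this setting Shi, Berry and Honig [1] introduced the *modified asynchronous distributed pricing (MADP)* algorithm. A user linearizes its utility in its rate, computes a best response, and moves part of the way toward it. Their main result [1, Prop. 1] is that the total utility converges monotonically when the steps are small enough. Their proof applies the descent lemma, substitutes a water-filling formula for the best response, and treats two cases for the Lagrange multipliers.

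The simplest earlier proof that we know is the general argument for successive convex approximation, as in Scutari *et al.* [3] (see also [4]). It avoids the multipliers, but still has two halves. An optimality condition shows that the best response gives an ascent direction, and the descent lemma then controls a step in that direction. We replace both halves by one direct comparison between the slope of the total utility along the short step and the slope of the payoff along the full step.

Several related ideas appear elsewhere. When utilities are convex in the interference, monotonicity can be obtained without damping from a tangent lower bound [5], but that convexity can fail here. Lower bounds for the weighted sum rate are constructed in [6] by changing the payoff. The fact that contracting a function's argument shrinks its curvature, on which our proof rests, is used by Doikov and Nesterov [7] to design accelerated methods for convex problems. Comparing an objective with a non-quadratic function, in place of using the descent lemma, is the idea behind relative smoothness [8]. Measuring progress by the improvement in a model function is familiar from line searches [9]. Our contribution is the short proof, not the convergence statements.

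Section II gives the model and the assumptions. Section III states the algorithm and its convergence properties, and compares the proofs. Section IV contains the example, and Section V concludes. The main proof is in the Appendix.

## II. System Model

There are $M$ users sharing $K$ sub-channels with total bandwidth $B$. User $i$ chooses a power vector $\mathbf p_i$ in

$$\Pi_i=\Big\{\mathbf x\in\mathbb R^K:\ x^k\ge 0\ \ \forall k,\ \ \sum_k x^k\le P_i^{max}\Big\}.$$

We write $\mathbf P=(\mathbf p_i,\mathbf P_{-i})$ for a point of the compact convex set $\Pi=\prod_i\Pi_i$. Let $H_{ij}^k\ge0$ be the gain on sub-channel $k$ from transmitter $i$ to receiver $j$, and let $n_0$ be the noise power. With natural logarithms, the rate of user $i$ is

$$c_i(\mathbf P)=\frac BK\sum_{k=1}^K\log\Big(1+\frac{p_i^kH_{ii}^k}{n_0+I_i^k}\Big),\qquad I_i^k=\sum_{j\ne i}p_j^kH_{ji}^k. \tag{1}$$

Given utilities $u_i$, the network problem is

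$$\max_{\mathbf P\in\Pi}\ U(\mathbf P),\qquad U(\mathbf P)=\sum_{i=1}^M u_i(c_i(\mathbf P)). \tag{P$_0$}$$

We make two assumptions.

**A1)** The noise $n_0$ and the direct gains $H_{ii}^k$ are positive. Each $u_i$ has a continuous, positive derivative on the closed interval of achievable rates.

**A2)** For each $i$ there is an $L_i>0$ such that $\nabla_{\mathbf p_i}U(\cdot\,,\mathbf P_{-i})$ is $L_i$-Lipschitz on $\Pi_i$, in the Euclidean norm, for every feasible $\mathbf P_{-i}$.

The proof in [1] uses both: A1 to make its constant $A_i$ positive, and A2 through its Hessian bound $B_{Ui}$. Every differentiable, strictly increasing, concave utility on $[0,\infty)$ meets the condition in A1.

Given A1, assumption A2 holds whenever each $u_j'$ is Lipschitz on the achievable rates, and in particular for twice continuously differentiable utilities. Indeed, $\nabla_{\mathbf p_i}U=\sum_j u_j'(c_j)\nabla_{\mathbf p_i}c_j$. Each $c_j$ is smooth on a neighborhood of $\Pi$, so every factor in this sum is bounded and Lipschitz on $\Pi$.

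A profile $\mathbf P\in\Pi$ satisfies the Karush-Kuhn-Tucker (KKT) conditions of Problem P$_0$ if there are $\mu_i,\lambda_i^k\ge0$ such that, for all $i$ and $k$,

$$\frac{\partial U}{\partial p_i^k}=\mu_i-\lambda_i^k,\qquad \mu_i\Big(\sum_{l} p_i^{l}-P_i^{max}\Big)=0,\qquad \lambda_i^kp_i^k=0. \tag{2}$$

As in [1], [2], the interference prices at $\mathbf P$ are

$$\pi_j^k(\mathbf P)=-\frac{\partial u_j(c_j)}{\partial I_j^k}. \tag{3}$$

Up to an additive constant, the linearized payoff that user $i$ assigns to a candidate $\mathbf x\in\Pi_i$ is

$$s_i(\mathbf x;\mathbf P)=u_i'(c_i(\mathbf P))\,c_i(\mathbf x,\mathbf P_{-i})-\sum_{k=1}^K x^k\sum_{j\ne i}\pi_j^k(\mathbf P)H_{ij}^k. \tag{4}$$

This is continuous in $(\mathbf x,\mathbf P)$ and strictly concave in $\mathbf x$. Since $\partial I_j^k/\partial p_i^k=H_{ij}^k$ for $j\neq i$, the chain rule gives

$$\nabla_{\mathbf x}s_i(\mathbf p_i;\mathbf P)=\nabla_{\mathbf p_i}U(\mathbf P). \tag{5}$$

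## III. Distributed Pricing Algorithm

### A. The MADP Algorithm

Each user has a fixed step size $\alpha_i\in(0,1]$. Starting from any $\mathbf P(0)\in\Pi$, the algorithm of [1] repeats the following for $n=0,1,\dots$

1) The users announce the prices (3) at $\mathbf P(n)$.
2) One user $i$ is selected, and finds the maximizer $\mathbf p_i^*(n)$ of $s_i(\cdot\,;\mathbf P(n))$ over $\Pi_i$.
3) The other users keep their powers, while user $i$ sets

$$\mathbf p_i(n+1)=\mathbf p_i(n)+\alpha_i\big(\mathbf p_i^*(n)-\mathbf p_i(n)\big). \tag{6}$$

The iterates stay feasible because $\Pi_i$ is convex. We write $U(n)=U(\mathbf P(n))$.

### B. Convergence Analysis

The following statement contains the main result of [1].

*Proposition 1:* Assume A1 and A2. There are constants $\bar\alpha_i\in(0,1]$, depending only on the network and the utilities, with the following property. If $0<\alpha_i\le\bar\alpha_i$ for every $i$, then for all $i$, $\mathbf P\in\Pi$ and $\mathbf x\in\Pi_i$,

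$$U\big(\mathbf p_i+\alpha_i(\mathbf x-\mathbf p_i),\mathbf P_{-i}\big)-U(\mathbf P)\ \ge\ \alpha_i\big[s_i(\mathbf x;\mathbf P)-s_i(\mathbf p_i;\mathbf P)\big]. \tag{7}$$

Consequently, for every initial profile and every order of updates, $U(n+1)\ge U(n)$ for all $n$, and $U(n)$ converges to a finite limit.

The idea is as follows. By (5), the total utility and the payoff leave $\mathbf p_i$ with the same slope. The slope of the payoff falls at least at a fixed positive rate, and the slope of the total utility falls at most at a fixed rate. If we move slowly enough along the total utility, its slope therefore never drops below that of the payoff. The Appendix writes this out.

For completeness we also characterize the limits. Part (a) below corresponds to [1, Prop. 2]. Part (b) follows the averaging argument of [4, Thm. 1], with (7) removing the need for any continuity estimate on the best response.

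*Proposition 2:* Assume A1 and A2.

(a) For any step sizes in $(0,1]$, if every user is selected infinitely often and $\mathbf P(n)$ converges, then its limit satisfies (2).

(b) Let the step sizes be as in Proposition 1. Suppose that at each iteration, conditionally on the past, each user is selected with probability at least $\epsilon>0$. Then almost surely every limit point of $\{\mathbf P(n)\}$ satisfies (2).

*Proof:* Define the payoff gap

$$g_i(\mathbf P)=\max_{\mathbf x\in\Pi_i}s_i(\mathbf x;\mathbf P)-s_i(\mathbf p_i;\mathbf P)\ge0.$$

It is continuous, since $s_i$ is uniformly continuous on $\Pi_i\times\Pi$. If $g_i(\mathbf P)=0$, then $\mathbf p_i$ maximizes $s_i(\cdot\,;\mathbf P)$ subject to linear constraints, and so satisfies the KKT conditions of that problem. By (5), these are the conditions (2) for user $i$. It thus suffices to show that every $g_i$ vanishes at the limit points in question.

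For (a), restrict $n$ to the iterations at which user $i$ is selected. By (6), $\mathbf p_i^*(n)$ and $\mathbf p_i(n)$ have the same limit, so $g_i(\mathbf P(n))\to0$ along these iterations.

For (b), inequality (7) gives

$$\mathbb E\,[U(n+1)-U(n)]\ \ge\ \epsilon\sum_i\alpha_i\,\mathbb E\,[g_i(\mathbf P(n))].$$

Since $U$ is bounded, summing over $n$ shows that $\sum_n g_i(\mathbf P(n))$ has finite expectation. Hence $g_i(\mathbf P(n))\to0$ almost surely, for every $i$. ■

As in [1], nothing here implies that a limit point is a local or global optimum.

### C. Comparison with Earlier Proofs

Fix one update, drop the user index, and put $\mathbf d=\mathbf p^*-\mathbf p$. The earlier proofs and ours start from the same three facts: the identity (5), the Lipschitz bound $L$, and a lower bound $m>0$ on the curvature of $-s$. The argument of [3] then has four steps.

1) Write the optimality condition $\mathbf d\cdot\nabla s(\mathbf p^*)\ge0$ for the best response.
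2) Deduce the ascent estimate $\mathbf d\cdot\nabla U(\mathbf p)\ge m\|\mathbf d\|^2$ [3, Prop. 1(c)].
3) Establish the descent lemma [10], in the form $U(\mathbf p+\alpha\mathbf d)-U(\mathbf p)\ge\alpha\,\mathbf d\cdot\nabla U(\mathbf p)-\frac12L\alpha^2\|\mathbf d\|^2$.
4) Combine the two estimates and choose $\alpha$.

The proof in [1] has the same outline, with the multiplier calculation in place of steps 1 and 2.

Our proof replaces all four steps by integrating the single chain (9) below. That is about the work of proving step 3 alone, whose usual proof integrates the first link of the chain. All we use about the best response is that its payoff is no lower than the current one. Monotone convergence of $U(n)$ therefore also holds, with the same step sizes, if users choose arbitrary feasible responses that do not lower their payoffs.

The Appendix gives $\bar\alpha=\min\{1,m/L\}$, whereas steps 1–4 allow $\min\{1,2m/L\}$ for exact best responses. The statement in [1] does not specify a constant, but a remark after our proof recovers this factor of two.

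## IV. An Example

The model in [1] describes the utilities only as increasing and concave, and A2 enters in the course of the proof. We show that without A2 there may be no step size that gives monotonicity from every initial profile, even for concave utilities satisfying A1.

Take $M=2$, $K=B=n_0=1$, $H_{11}=H_{12}=H_{22}=1$, $H_{21}=0$, $P_1^{max}=2$ and $p_2=P_2^{max}=1$. Let $u_2(c)=c$ and write $x=p_1$. Then $c_1=\log(1+x)$, and user 2's price is $\pi_2=1/[(1+x)(2+x)]$. For $|x-1|\le0.01$, set

$$u_1'(\log(1+x))=w(x):=\frac1{2+x}-(1+x)\operatorname{sgn}(x-1)\sqrt{|x-1|}.$$

On this interval $w$ is continuous, positive and decreasing. Extending $u_1'$ continuously by a constant on each side gives an increasing, concave, continuously differentiable $u_1$.

Near $x=1$ we have $dU/dx=w(x)/(1+x)-\pi_2=-\operatorname{sgn}(x-1)\sqrt{|x-1|}$, so

$$U=\text{const}-\tfrac23|x-1|^{3/2}.$$

Start from $x=1+\delta$ with $\delta>0$ small. User 1's best response is

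$$\frac{w(x)}{\pi_2}-1=x-(1+x)^2(2+x)\sqrt\delta .$$

For any fixed $\alpha_1\in(0,1]$, the new power is therefore $1-(12\alpha_1+o(1))\sqrt\delta$ as $\delta\to0$. For small $\delta$ this is farther from $1$ than $1+\delta$ is, so the update strictly decreases $U$.

## V. Conclusions

Under the assumptions used in [1], monotone convergence of the MADP algorithm with small steps follows from one comparison of slopes. The resulting inequality (7) also covers inexact responses, and gives a short route to the KKT property of limit points under random updates. As in [1], the step-size bound depends on global network parameters, and we have not addressed how to choose the step for the fastest convergence.

## Appendix A
## Proof of Proposition 1

*Proof:* By (1) and (4), the Hessian of $-s_i(\mathbf x;\mathbf P)$ in $\mathbf x$ is diagonal, with entries

$$\frac BK\,u_i'(c_i(\mathbf P))\Big(\frac{H_{ii}^k}{n_0+I_i^k+x^kH_{ii}^k}\Big)^2. \tag{8}$$

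By A1 these are positive and continuous on the compact set $\Pi_i\times\Pi$, so they are all at least some $m_i>0$. Put $\bar\alpha_i=\min\{1,m_i/L_i\}$.

Fix $i$, $\mathbf P$ and $\mathbf x$. Drop the index $i$, regard $U$ and $s$ as functions of user $i$'s powers alone, and let $\mathbf d=\mathbf x-\mathbf p$. For $0\le t\le1$,

$$\begin{aligned}
\mathbf d\cdot\nabla U(\mathbf p+\alpha t\mathbf d)&\ \ge\ \mathbf d\cdot\nabla U(\mathbf p)-\alpha Lt\|\mathbf d\|^2 &&\text{by A2}\\
&\ \ge\ \mathbf d\cdot\nabla s(\mathbf p)-mt\|\mathbf d\|^2 &&\text{by (5) and }\alpha L\le m\\
&\ \ge\ \mathbf d\cdot\nabla s(\mathbf p+t\mathbf d) &&\text{since }\nabla^2s\preceq-mI.
\end{aligned} \tag{9}$$

Integrating over $t\in[0,1]$ gives

$$\frac{U(\mathbf p+\alpha\mathbf d)-U(\mathbf p)}{\alpha}\ \ge\ s(\mathbf x)-s(\mathbf p),$$

which is (7). When $\mathbf x$ is the best response the right side is nonnegative, so $U(n+1)\ge U(n)$. Since $U$ is continuous on the compact set $\Pi$, the sequence $U(n)$ is bounded, and hence converges. ■

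*Remark:* The larger step sizes mentioned in Section III-C are obtained as follows. For any $\alpha\in(0,1]$, the two sides of the middle link in (9) differ by exactly $(m-\alpha L)t\|\mathbf d\|^2$. Keeping this term adds $\frac12(m-\alpha L)\|\mathbf d\|^2$ to the right side of the integrated inequality. If $\mathbf x$ is the exact maximizer of $s$ over $\Pi_i$, strong concavity gives $s(\mathbf x)-s(\mathbf p)\ge\frac12m\|\mathbf d\|^2$. The update then raises $U$ by at least $\alpha(m-\alpha L/2)\|\mathbf d\|^2$, which is nonnegative for $\alpha\le2m/L$.

## References

[1] C. Shi, R. A. Berry, and M. L. Honig, "Distributed interference pricing for OFDM wireless networks with non-separable utilities," in *Proc. Conf. on Information Sciences and Systems*, 2008.

[2] J. Huang, R. A. Berry, and M. L. Honig, "Distributed interference compensation for wireless networks," *IEEE J. Sel. Areas Commun.*, vol. 24, no. 5, pp. 1074–1084, 2006.

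[3] G. Scutari, F. Facchinei, P. Song, D. P. Palomar, and J.-S. Pang, "Decomposition by partial linearization: Parallel optimization of multi-agent systems," *IEEE Trans. Signal Process.*, vol. 62, no. 3, 2014. arXiv:1302.0756.

[4] M. Razaviyayn, M. Hong, Z.-Q. Luo, and J.-S. Pang, "Parallel successive convex approximation for nonsmooth nonconvex optimization," in *Advances in Neural Information Processing Systems*, 2014. arXiv:1406.3665.

[5] C. Shi, R. A. Berry, and M. L. Honig, "Monotonic convergence of distributed interference pricing in wireless networks," in *Proc. IEEE Int. Symp. on Information Theory*, 2009.

[6] A. Khan, "The interference-conjugate transform: The tightest interference-linear surrogate for power control, scheduling and beamforming in wireless networks," arXiv:2610.37794, 2026.

[7] N. Doikov and Yu. Nesterov, "Contracting proximal methods for smooth convex optimization," *SIAM J. Optim.*, vol. 30, no. 4, 2020. arXiv:1912.07972.

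[8] H. H. Bauschke, J. Bolte, and M. Teboulle, "A descent lemma beyond Lipschitz gradient continuity: First-order methods revisited and applications," *Math. Oper. Res.*, vol. 42, no. 2, 2017.

[9] Y. Malitsky and P. Ochs, "Model function based conditional gradient method with Armijo-like line search," arXiv:1901.08087, 2019.

[10] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*. Prentice-Hall, 1989.
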